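# Learning k-Term DNF with Subquadratic Hypotheses: A Time Lower Bound under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Goldman, Hancock and Matar gave two algorithms that learn $k$-term DNF formulas over $n$ variables from membership and equivalence queries. One runs in time $2^{O(k)}\mathrm{poly}(n)$, but its hypotheses can have exponentially many terms. The other uses $k$-term hypotheses and runs in time $2^{O(k^2)}\mathrm{poly}(n)$. We ask how much time can be saved by allowing $k^d$ terms.

Assuming the Satisfiability Hypothesis of Stearns and Hunt, we prove that for all constants $1\le d<2$ and $\epsilon>0$, no deterministic learner with $k^d$-term DNF hypotheses runs in time $2^{O(k^{3-d-\epsilon})}\mathrm{poly}(n)$. Under the same assumption, such a learner cannot run in polynomial time for $k=(\log n)^{1/(3-d)+\epsilon}$. In particular, it cannot learn $\log n$-term DNF in polynomial time with $(\log n)^{2-\epsilon}$ terms. The hard targets depend on only $k$ variables. For $n=k$, the exponent $3-d$ is attained by algorithms at $d=1$ and at $d=2$. Whether it is attained in between remains open.

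## 1 Introduction

In Angluin's model of exact learning [Ang88], a learner must identify an unknown function $f$ from a known class. With a membership query it obtains the value of $f$ at a point. With an equivalence query it proposes a hypothesis, and receives either confirmation or a point where the hypothesis errs. The cost of learning depends heavily on which hypotheses may be proposed.

DNF formulas with $k$ terms show this dependence clearly. Building on work of Blum and Rudich [BR92], Bshouty, Goldman, Hancock and Matar [BGHM93] gave two learners that each make at most $k+1$ equivalence queries. The first proposes large DNF formulas and takes polynomial time for $k=O(\log n)$. The second proposes $k$-term formulas and takes polynomial time for $k=O(\sqrt{\log n})$. With hypotheses that are not DNF formulas, Alman, Nadimpalli, Patel and Servedio [ANPS25] have since reached time $2^{\tilde O(\sqrt k)}\mathrm{poly}(n)$.

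Several negative results are known. Pillaipakkamnatt and Raghavan [PR96] proved conditional limits on how far the second algorithm can be extended with proper hypotheses. Hellerstein and Raghavan [HR05] proved an unconditional query lower bound for $(\log n)^{3+\epsilon}$ terms. They also showed that $\log n$ terms can be learned properly with polynomially many queries, so in that range any obstacle must be computational. Feldman [Fel09] proved that PAC learning DNF by DNF is NP-hard even with membership queries. To our knowledge, no published lower bound for learning $k$-term DNF with membership queries exceeds $2^{O(k)}$, which is what is needed to say anything about $k=O(\log n)$.

Our goal is such a bound for learners whose hypotheses may be polynomially larger than the target. We assume the Satisfiability Hypothesis (SH), stated in Section 3. As an example, suppose that $k^{3/2}$ terms are allowed. Under SH the learner needs time about $2^{k^{3/2}}$, and it cannot run in polynomial time for $k=(\log n)^{0.67}$. The bound holds however many queries of either kind are asked. Table 1 gives the general picture.

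| Hypotheses | Upper bound | New lower bound | Polynomial time fails at |
|---|---|---|---|
| $k$ terms | $2^{O(k^2)}$ [BGHM93] | $2^{k^{2-\epsilon}}$ | $k=(\log n)^{1/2+\epsilon}$ |
| $k^d$ terms, $1<d<2$ | $2^{O(k^2)}$ [BGHM93] | $2^{k^{3-d-\epsilon}}$ | $k=(\log n)^{1/(3-d)+\epsilon}$ |
| $k^2$ terms, when $n\le k$ | $2^{O(k)}$ (greedy covering) | | |
| Any DNF | $2^{O(k)}$ [BR92, BGHM93] | | |
| Unrestricted | $2^{\tilde O(\sqrt k)}$ [ANPS25] | | |

*Table 1: Time needed to learn $k$-term DNF, omitting factors polynomial in $n$. The last two columns assume SH and concern deterministic learners. They hold for randomized learners under randomized SH.*

Section 2 motivates the question and outlines the proof. Section 3 gives definitions and the published results that we use. Sections 4 and 5 develop two independent tools, and Section 6 combines them. Section 7 lists open problems.

## 2 Motivation

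An on-line learner predicts by evaluating its current hypothesis, so a small hypothesis means fast predictions. It also gives a description of the target that a person can read. Neither purpose requires exactly $k$ terms. It is therefore natural to hope that some slack would give the speed of the first algorithm of [BGHM93] with hypotheses nearly as small as those of the second. Under SH, the slack must be almost a factor of $k$.

The question is also one about logic minimization. Given the truth table of a function of $n$ variables, greedy covering finds a DNF within a factor $O(n)$ of the smallest. After work in [Fel09, AHMPS08], Khot and Saket [KS08] showed that a factor $n^{1-\epsilon}$ is hard to achieve. In those results the optimum is far larger than $n$. Under SH, our Theorem 1 gives the same hardness factor when the optimum is at most $n$.

The proof must store an instance of size about $k^{3-d}$ in a function with only $k$ terms. It meets two difficulties.

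First, a hypothesis with many terms describes no single solution. It offers a list of candidates for each part of a solution, and these lists can be almost as long as the instance. Soundness against lists, and the use of hashing to obtain it, appear in parameterized inapproximability [Lin19, GRS24, GR26]. Here all costs must be nearly linear in the length of a list. We adapt Kilian's use of a Merkle tree [Mer89, Kil92], with a lossless expander in place of the cryptographic hash function.

Second, the reduction must answer membership queries without knowing a solution. Like Angluin and Kharitonov [AK95], we make the target constant outside a set of certified points. The variables that carry the certificate must not help a DNF hypothesis, and the learner has enough time to read the whole truth table. We hide these variables by simulating a private multiparty computation, as in [IKOS07].

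## 3 Definitions

We write $[a]=\{1,\dots,a\}$, and $\log$ has base 2. Circuits have fan-in two, and their size includes their inputs. The learner is given $n$ and $k$. It *uses $K$-term hypotheses* if each of its equivalence queries, and its output, is a DNF formula with at most $K$ terms.

**The Satisfiability Hypothesis** [SH90] says that for no constant $\epsilon>0$ can satisfiability of 3CNF formulas with $m$ clauses be decided in deterministic time $2^{O(m^{1-\epsilon})}$. *Randomized SH* says the same of bounded-error algorithms. See [MIT26] for equivalent forms, and for why the recent refutations of the Exponential Time Hypothesis leave SH standing.

We use three published results.

**Fact 1** ([Din07], with the degree reduction of [PY91]). *There are constants $0<\gamma<1$ and $\Delta$, and a polynomial-time map from 3CNF formulas with $m$ clauses to 3CNF formulas $\varphi$ with $N\le m(\log m)^{O(1)}$ clauses, such that each variable occurs in at most $\Delta$ clauses of $\varphi$. If the input is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\gamma N$ clauses of $\varphi$.*

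Throughout, $\varphi$ is a formula produced by this map, and $N$ is large in terms of all constants.

**Fact 2** ([GUV09]). *Fix $\alpha>0$. For all $\lambda$, all $2\le Q\le 2^\lambda$ and all $0<\eta<1$, there is a map $\Gamma:\{0,1\}^\lambda\times[D]\to[M]$ with*
$$D=O\big((\lambda\log Q/\eta)^{1+1/\alpha}\big),\qquad M\le D^2Q^{1+\alpha},$$
*such that $|\Gamma(\mathcal X\times[D])|\ge(1-\eta)D|\mathcal X|$ whenever $|\mathcal X|\le Q$. It is computable in time polynomial in $\lambda$ and $\log(1/\eta)$.*

We call the second argument of $\Gamma$ a *seed*.

**Fact 3** ([BGW88]). *Let the input bits of a one-output circuit of size $S$ be divided among $2\theta+1$ parties. There is a protocol that computes the output correctly for all values of the random bits. For any set of at most $\theta$ parties, the joint distribution of their views (inputs, random bits and messages received) is determined by their inputs and the output. The computations of all the parties form a circuit of size $O(S\theta^{O(1)})$, constructible in polynomial time.*

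## 4 Refuting Lists of Candidate Values

In this section we encode an assignment to $\varphi$ as a table of roughly $N$ cells. Suppose that each cell is given a list of candidate values, of average length roughly $N^\rho$. If $\varphi$ is unsatisfiable, we show that a few of the lists suffice to certify that no satisfying assignment fits them all. The alphabet and the certificate both have size roughly $N^\rho$.

### 4.1 The Definition of the Table

Fix constants $\rho,\beta>0$ with $\rho+3\beta<1$. For an integer constant $H\ge2$, chosen below, put
$$R=\lceil N^{\rho+2\beta}\rceil,\quad a=\lceil(3N)^{1/H}\rceil,\quad \ell=\lceil(3+1/\beta)\log N\rceil,\quad \lambda=a\ell,\quad \tau=\frac{\gamma}{6H}.$$
Take two maps on $\{0,1\}^\lambda$ from Fact 2:

- $\Gamma$, with $D$ seeds, for $\alpha=1/\beta$, $\eta=\tau/4$ and $Q=N$;
- $\Gamma'$, with $D'$ seeds and range $[q]$, for $\alpha=\beta$, $\eta=1/2$ and $Q=2R+1$.

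The numbers $D,D'$ and the times to evaluate the maps are bounded by polynomials in $\lambda$ whose degrees depend only on $\beta$. Since $\lambda=N^{1/H+o(1)}$, we can choose $H$ so that these quantities and $\lambda$ are all at most $N^\beta$.

A value of $\Gamma$ then fits in a *word* of $\ell$ bits. Two distinct strings have more than $D$ images between them, so the $D$ words $\Gamma(X,1),\dots,\Gamma(X,D)$ determine $X$. Hence $D\ge a$. Fact 2 also gives
$$R<D'(2R+1)/2\le q=O(N^{\rho+5\beta}).$$

Name the variables of $\varphi$ by strings $v=v_1\cdots v_H\in[a]^H$, adding unused variables if necessary. For $1\le h\le H$, a *block of level $h$* is a tuple $(\nu;\sigma_1,\dots,\sigma_{h-1})$ with $\nu\in[a]^{H-h}$ and each $\sigma_i\in[D]$. An assignment $A$ gives every block a *content* of $a$ words.

- Word $i$ of the level-1 block $(\nu)$ is the bit $A(\nu i)$, followed by zeros.
- Word $i$ of the level-$(h+1)$ block $(\nu;\sigma_1,\dots,\sigma_h)$ is $\Gamma(X,\sigma_h)$, where $X$ is the content of $(\nu i;\sigma_1,\dots,\sigma_{h-1})$.

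Thus each seed vector $\vec\sigma\in[D]^{H-1}$ defines a hash tree, whose root we denote by $B_H(\vec\sigma)$. The level-$h$ block above the variable $v$ in this tree is
$$B_h(v,\vec\sigma)=(v_1\cdots v_{H-h};\sigma_1,\dots,\sigma_{h-1}).$$
Level $h$ has $a^{H-h}D^{h-1}\le D^{H-1}$ blocks. This is at most $N^{(1-1/H)(1+\beta)}(\log N)^{O(1)}$, so there are at most $N^{1+\beta}$ blocks in all.

A block $B$ has one *cell* $(B,i,\sigma')$ for each $i\in[\lambda]$ and $\sigma'\in[D']$. The value of this cell under $A$ is $\Gamma'(Y0^{\lambda-i},\sigma')$, where $Y$ consists of the first $i$ bits of the content of $B$. We write $\pi_A(\omega)\in[q]$ for the value of the cell $\omega$. There are at most $N^{1+3\beta}$ cells.

### 4.2 Decoding from Lists

Suppose that every cell $\omega$ of a block $B$ has a list $\Lambda(\omega)\subseteq[q]$ of size at most $R$. Let $L_0$ contain only the empty string. For $i\ge1$, let $L_i$ contain those one-bit extensions $Y$ of members of $L_{i-1}$ for which
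$$\Gamma'(Y0^{\lambda-i},\sigma')\in\Lambda(B,i,\sigma')\quad\text{for all }\sigma'\in[D'].$$
Put $L(B)=L_\lambda$. Decoding by growing prefixes is familiar from group testing; see [NPR11].

**Lemma 1.** *Each $L_i$ has at most $2R$ members. If $\pi_A(\omega)\in\Lambda(\omega)$ for all cells $\omega$ of $B$, then the content of $B$ under $A$ belongs to $L(B)$.*

**Proof.** Any $2R+1$ members of $L_i$, padded with zeros, would have more than $D'R$ images under $\Gamma'$. These images lie in $D'$ lists of size at most $R$, which is impossible. The second statement follows by induction on $i$. □

**Lemma 2.** *Let $L\subseteq\{0,1\}^\lambda$ have at most $2R$ members. There is a partial map $\mathrm{own}$ from words to $L$, defined on at most $2RD$ words, such that every $X\in L$ satisfies $\mathrm{own}(\Gamma(X,\sigma))=X$ for at least a $1-\tau/2$ fraction of the seeds $\sigma$.*

**Proof.** This is the usual unique-neighbor argument. Let $\mathcal X\subseteq L$ be nonempty. The $D|\mathcal X|$ pairs $(X,\sigma)$ with $X\in\mathcal X$ have at least $(1-\tau/4)D|\mathcal X|$ images. So at least $(1-\tau/2)D|\mathcal X|$ images come from exactly one pair, and some $X\in\mathcal X$ has at least $(1-\tau/2)D$ such images. Map these words to $X$ and remove $X$. Start with $\mathcal X=L$ and repeat. An assigned word is never an image of a remaining string, so no word is assigned twice. □

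Given maps $\mathrm{own}_B$ for the blocks below the roots, a candidate content for a root determines an assignment. Let $X\in L(B_H(\vec\sigma))$ and let $v$ be a variable. Put $X_H=X$, and for $h=H-1,\dots,1$ put
$$X_h=\mathrm{own}_{B_h(v,\vec\sigma)}\big(\text{word }v_{H-h}\text{ of }X_{h+1}\big).$$
Let $G_{\vec\sigma,X}(v)$ be the first bit of word $v_H$ of $X_1$. If some step is undefined, let it be 0.

### 4.3 Refutations

Put $s=\lceil 8\tau^{-2}\ln N\rceil$. A *refutation* consists of the following data.

1. A sequence of $s$ clauses of $\varphi$, and sequences $J_1,\dots,J_{H-1}$ of $s$ seeds each. Write $J=J_1\times\dots\times J_{H-1}$. A block $B_h(v,\vec\sigma)$ is *touched* if $v$ occurs in one of these clauses and $\vec\sigma\in J$. The cells of a touched block are also called touched.
2. A list $\Lambda(\omega)$ of size at most $R$ for each touched cell.
3. For each touched block $B$ of level less than $H$, a partial map $\mathrm{own}_B$ from words to $L(B)$, defined on at most $2RD$ words.

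The data must satisfy two conditions, in which repetitions are counted.

**(R1)** For every touched block $B$ of level $h<H$ and every $X\in L(B)$, we have $\mathrm{own}_B(\Gamma(X,\sigma))=X$ for at least $(1-\tau)s$ of the seeds $\sigma$ in $J_h$.

**(R2)** For every $\vec\sigma\in J$ and $X\in L(B_H(\vec\sigma))$, the assignment $G_{\vec\sigma,X}$ falsifies more than $\gamma s/2$ of the $s$ clauses.

At most $3Hs^H$ blocks are touched. Hence at most $b=\lceil N^{3\beta}\rceil$ cells are touched.

**Lemma 3.** *If $A$ satisfies $\varphi$, then every refutation has a touched cell $\omega$ with $\pi_A(\omega)\notin\Lambda(\omega)$.*

**Proof.** Suppose not. By Lemma 1, the content under $A$ of each touched block $B$ lies in $L(B)$. Choose $\vec\sigma$ uniformly from $J$, and let $X$ be the content of $B_H(\vec\sigma)$.

Fix a variable $v$ in one of the $s$ clauses, and a level $h<H$. The block $B=B_h(v,\vec\sigma)$ and its content $Y$ depend only on $\sigma_1,\dots,\sigma_{h-1}$. By (R1), the equation $\mathrm{own}_B(\Gamma(Y,\sigma_h))=Y$ fails with probability at most $\tau$. If it holds at every level, decoding recovers the true contents along the path to $v$, and $G_{\vec\sigma,X}(v)=A(v)$.

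Each of the $s$ clauses is therefore falsified by $G_{\vec\sigma,X}$ with probability at most $3H\tau=\gamma/2$. For some $\vec\sigma$, at most $\gamma s/2$ of them are falsified. This contradicts (R2). □

**Lemma 4.** *Suppose that $\varphi$ is unsatisfiable, and that lists of total size at most $N^{1+\rho}$ are given for all the cells. Then some refutation uses the given list at each of its touched cells.*

**Proof.** Call a block *heavy* if one of its lists has more than $R$ members. There are at most $N^{1+\rho}/R\le N^{1-2\beta}$ heavy blocks. For a heavy block, let $L(B)$ and $\mathrm{own}_B$ be empty. For every other block, define $L(B)$ as in Section 4.2 and take $\mathrm{own}_B$ from Lemma 2.

This fixes all the assignments $G_{\vec\sigma,X}$. By Fact 1, each falsifies at least a $\gamma$ fraction of the clauses of $\varphi$.

Now choose the $s$ clauses and all the seeds in $J_1,\dots,J_{H-1}$ independently and uniformly. There are at most $N^3$ pairs $(B,X)$ with $X\in L(B)$. Each pair gives one inequality: the one in (R2) if $B$ is a root, and the one in (R1) otherwise. By Hoeffding's bound, each fails with probability at most $e^{-s\tau^2/2}\le N^{-4}$. So all of them hold with probability $1-o(1)$.

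A fixed block of level $h$ lies above $a^h$ variables, which occur in at most $\Delta a^h$ clauses. Since $D\ge a$, the block is touched with probability at most
$$\frac{s\Delta a^h}{N}\left(\frac sD\right)^{h-1}\le\frac{\Delta s^Ha}{N}.$$
As $a\le N^\beta$, the expected number of touched heavy blocks is at most $\Delta s^HN^{-\beta}=o(1)$.

Some choice thus satisfies all the inequalities and touches no heavy block. The values of $G_{\vec\sigma,X}$ needed in (R2) depend only on touched blocks. Restricting the lists and maps to these blocks gives a refutation. □

**Lemma 5.** *A circuit of size $N^{\rho+O(\beta)}$ can check every requirement on a refutation except that its clauses belong to $\varphi$. The constant in the exponent is absolute, and the circuit is constructible in polynomial time.*

**Proof.** Present each list as a vector of $q$ bits and each map as a table of pairs. The names of the $(\log N)^{O(1)}$ touched blocks are read off from the clauses and seeds. The circuit checks the list sizes, computes the sets $L_i$, checks that $\mathrm{own}_B$ is a partial map into $L(B)$, and tests (R1) and (R2).

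By Lemma 1, this takes $N^{O(\beta)}$ stages on arrays of length $N^{\rho+O(\beta)}$. A stage applies a computation of size $N^{O(\beta)}$ to every entry, counts entries, discards marked entries, or looks up all entries of one array in another. Discarding is done with a sorting network [Bat68]. For lookups, sort the table and the requests together by key, copy each table entry to the requests that follow it with the same key, and sort back. Each stage costs $N^{O(\beta)}$ gates per entry. □

## 5 Hiding a Computation from DNF Formulas

A nondeterministic circuit can be written as a small CNF formula with a variable for each gate. A DNF hypothesis could exploit those variables, since they reveal intermediate results. The following encoding makes them useless.

**Lemma 6.** *Let $C(z,y)$ be a circuit of size $S$, let $E=\{z: C(z,y)=1\text{ for some }y\}$, and let $K\ge4$. In time polynomial in $S$ and $\log K$, one can construct a CNF formula $\Phi(z,w)$ with $O(S(\log K)^{O(1)})$ variables and clauses such that:*

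1. *$z\in E$ if and only if $\Phi(z,w)=1$ for some $w$.*
2. *Let $E'\subseteq E$ and $\chi:E'\to\{0,1\}$. Suppose that a DNF formula with at most $K$ terms has value $\chi(z)$ whenever $z\in E'$ and $\Phi(z,w)=1$. Then some DNF formula in $z$ alone, with at most $K$ terms, agrees with $\chi$ on $E'$.*

**Proof.** Let $\theta=\lceil\log K\rceil$. Write each bit of $z$ and $y$ as the exclusive-or of $2\theta+1$ shares, one for each party. Apply Fact 3 to the circuit that adds the shares and evaluates $C$. Each wire of the resulting circuit is determined by the view of one party. For each bit $z_i$, add wires for the partial sums of its shares.

A *run for $z$* is a setting of all wires in which every gate is evaluated correctly, the last partial sum for each $i$ equals $z_i$, and the output is 1. Runs exist exactly for $z\in E$.

*Claim.* For every set $W$ of at most $\theta$ wires, there is a set $I$ of at most $|W|$ indices with the following property. If $z,z'\in E$ agree on $I$, then the runs for $z$ and the runs for $z'$ produce the same set of values on $W$.

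Let $I$ consist of those $i$ for which $W$ contains a partial sum of $z_i$. The other wires of $W$ are determined by the views of a set $P$ of at most $\theta$ parties. Take a run for $z$, and take $y'$ with $C(z',y')=1$. Turn the shares into shares of $(z',y')$ by changing only those held by one party outside $P$. No share of a bit indexed by $I$ changes. The inputs of $P$ and the output are also unchanged. By Fact 3, some choice of random bits gives $P$ the same views as before. This proves the claim.

To obtain $\Phi$, represent each wire $g$ by two variables whose exclusive-or is its value: $g=g'\oplus g''$. Each constraint in the definition of a run involves at most six variables and becomes $O(1)$ clauses. This proves part 1.

For part 2 we use a random restriction, as is done for such substitutions in proof complexity [Ben09]. Discard contradictory terms. Say that a term $T$ *reads* $g$ if it mentions both $g'$ and $g''$, and let $r(T)$ be the number of wires that it reads. Set all the variables $g'$ at random, and say that $T$ *survives* if none of its literals is falsified. This has probability at most $2^{-r(T)}$. We can therefore fix a setting for which
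$$\sum_{T\text{ survives}}2^{r(T)}\le K.$$
In particular, each surviving term reads at most $\theta$ wires.

For a surviving $T$, let $Z_T$ be the set of $z$ for which some $w$ satisfies both $\Phi(z,w)$ and $T(z,w)$. Here $w$ need not respect the fixed setting. A literal on an unread wire can always be satisfied by choosing how to split that wire's value. Hence $z\in Z_T$ exactly when $z$ satisfies the $z$-literals of $T$ and some run for $z$ gives the read wires the values demanded by $T$.

By the claim, the latter condition depends, within $E$, on at most $r(T)$ bits of $z$. So $Z_T$ is described within $E$ by at most $2^{r(T)}$ terms. Take the disjunction of these terms over all surviving $T$. It has at most $K$ terms.

Let $z\in E'$. If $z\in Z_T$ for some $T$, then $\chi(z)=1$. Conversely, if $\chi(z)=1$, take a run for $z$ and split its wires according to the fixed setting. The resulting point satisfies some term $T$. That term survives, and $z\in Z_T$. □

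## 6 k-term DNF Formulas

Fix constants $1\le d<2$ and $1/(3-d)<\kappa<1$. We use Section 4 with a sufficiently small $\beta$ and with $\rho=(d-1)\kappa+8\beta$. Put
$$k=\lceil N^\kappa\rceil,\qquad K=\lfloor k^d\rfloor,\qquad t=\lceil N^{\kappa-4\beta}\rceil,\qquad c=\lceil N^{1-\kappa+7\beta}\rceil.$$
Then $tc\ge N^{1+3\beta}$ and $Kc\le N^{1+\rho}$. Place the cells, in lexicographic order of their names, in an array with $t$ rows and $c$ columns. We identify a cell with its position $(i,j)$, and put $\pi_A(i,j)=1$ at unused positions.

### 6.1 The Definition of the Target Function

The vector $z$ has three kinds of variables:

- *row variables* $p_{u,i}$, for $u\in[b]$ and $i\in[t]$;
- *value variables* $x_{u,j,e}$, for $u\in[b]$, $j\in[c]$ and $e\in[q]$;
- *lookup variables*, which name $s$ clauses of $\varphi$.

All rows share the same value variables. This sharing lets a function of few variables describe a large table.

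For the lookups, arrange the clauses of $\varphi$ in a square of side $\lceil\sqrt N\rceil$, filling it with repetitions. Each of the $s$ lookups has indicator variables $\mathit{row}_i$ and $\mathit{col}_j$ for a position in the square, and $O(\log N)$ variables $o_l$ that spell a clause. For each lookup, each $j$ and $l$, and each $\xi\in\{0,1\}$, the CNF formula $\Psi$ contains
$$\overline{\mathit{col}_j}\ \vee\ (o_l=\xi)\ \vee\ \bigvee\{\mathit{row}_i:\text{bit }l\text{ of entry }(i,j)\text{ is not }\xi\}.$$
If exactly one row and one column are indicated, these clauses say that $o$ spells the indicated entry. The formula $\Psi$ has $O(\sqrt N\log^2N)$ clauses and mentions only lookup variables.

Call $z$ *blocked* if for every $u$, either all the $p_{u,i}$ are 0, or there is a column $j$ for which all the $x_{u,j,e}$ are 0.

Consider a refutation with touched cells $(i_1,j_1),\dots,(i_b,j_b)$, where the last cell is repeated if there are fewer than $b$. We say that $z$ *encodes* it if:

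1. each lookup indicates exactly one row and one column, and the lookups spell the clauses of the refutation;
2. $p_{u,i}=1$ exactly when $i=i_u$;
3. $x_{u,j,e}=0$ exactly when $j=j_u$ and $e\in\Lambda(i_u,j_u)$.

Let $C(z,y)$ accept if $z$ is blocked, or if $y$ passes the circuit of Lemma 5 and $z$ encodes $y$ in this sense. Up to a polylogarithmic factor, the size of $C$ is at most the sum of
$$bt=O(N^{\kappa-\beta}),\qquad bcq=O(N^{1-(2-d)\kappa+23\beta}),\qquad N^{(d-1)\kappa+O(\beta)},\qquad N^{1/2}.$$
The choice of $\kappa$ makes $1-(2-d)\kappa$, $(d-1)\kappa$ and $1/2$ all smaller than $\kappa$. For small $\beta$, the size is therefore at most $N^{\kappa-\beta}(\log N)^{O(1)}$.

Let $E$ and $\Phi$ be given by Lemma 6 for $C$ and $K$. Then $\Phi$ and $\Psi$ have $o(k)$ variables and clauses. Define the target by
$$f(z,w)=0\quad\Longleftrightarrow\quad \Psi(z)=1,\ \ \Phi(z,w)=1,\ \text{ and $z$ is blocked}.$$
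Given $\varphi$, this function can be evaluated in polynomial time.

### 6.2 The Satisfiable Case

**Lemma 7.** *If $\varphi$ is satisfiable, then $f$ has a DNF formula with at most $k$ terms.*

**Proof.** Let $A$ satisfy $\varphi$, and put
$$F_A=\bigvee_{u\in[b]}\ \bigvee_{i\in[t]}\Big(p_{u,i}\wedge\bigwedge_{j\in[c]}x_{u,j,\pi_A(i,j)}\Big).$$
We claim that $f=\neg\Psi\vee\neg\Phi\vee F_A$. The right side is a DNF formula with $o(k)$ terms.

It suffices to consider a point that satisfies $\Psi$ and $\Phi$. If $z$ is blocked, then $F_A(z)=0$ and both sides are 0. Otherwise $f=1$, and $z$ encodes data that pass the circuit of Lemma 5. Since $\Psi$ holds, the clauses in these data belong to $\varphi$, so the data form a refutation. Lemma 3 gives $u$ with $\pi_A(i_u,j_u)\notin\Lambda(i_u,j_u)$. The term of $F_A$ indexed by $(u,i_u)$ is then satisfied. □

### 6.3 The Unsatisfiable Case

**Lemma 8.** *If $\varphi$ is unsatisfiable, then every DNF formula for $f$ has more than $K$ terms.*

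**Proof.** Suppose that $K$ terms suffice. Apply Lemma 6 with $E'=\{z\in E:\Psi(z)=1\}$. We obtain a DNF formula $F(z)$, with at most $K$ terms, that is 0 on the blocked points of $E'$ and 1 on the other points of $E'$.

Call a term of $F$ *complete* if, for some $u$, it contains an unnegated $p_{u,i}$ and, for every column $j$, an unnegated $x_{u,j,e_j}$. For each complete term, fix one such choice of $u,i,e_1,\dots,e_c$, and put $e_j$ in the list $\Lambda(i,j)$ for every $j$. The lists have total size at most $Kc\le N^{1+\rho}$.

By Lemma 4, some refutation uses these lists. Let $z$ encode it, with lookups that satisfy $\Psi$. Then $z\in E'$. The lists in a refutation have fewer than $q$ members, so $z$ is not blocked. Hence $z$ satisfies some term $T$ of $F$.

Suppose first that $T$ is not complete. In $z$, set to 0 every row or value variable that does not occur unnegated in $T$. The new point still satisfies $T$ and $\Psi$, and it is blocked. It therefore lies in $E'$, and $F$ should be 0 there. This is a contradiction.

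So $T$ is complete. Let $u,i,e_1,\dots,e_c$ be the choice fixed for it. Since $p_{u,i}=1$ in $z$, we have $i=i_u$. Since $x_{u,j_u,e_{j_u}}=1$ in $z$, we have $e_{j_u}\notin\Lambda(i_u,j_u)$. But $T$ itself put $e_{j_u}$ in that list, which is again a contradiction. □

Adding irrelevant variables does not change the minimum number of terms. Lemmas 7 and 8 thus give the following theorem, which needs no assumption.

**Theorem 1.** *Let $1\le d<2$ and $1/(3-d)<\kappa<1$ be constants. A 3CNF formula with $m$ clauses can be mapped in polynomial time to an integer $k\le m^{\kappa+o(1)}$ and a circuit for a function $f$ of $k$ variables, with the following properties. If the formula is satisfiable, then $f$ has a $k$-term DNF formula. If it is not, then $f$ has no DNF formula with at most $k^d$ terms.*

### 6.4 Lower Bounds on the Learning Time

**Theorem 2.** *Assume SH, and let $1\le d<2$ and $\epsilon>0$ be constants. No deterministic algorithm learns $k$-term DNF from membership and equivalence queries, using $k^d$-term hypotheses, in time $2^{O(k^{3-d-\epsilon})}\mathrm{poly}(n)$. This holds for $n=k$, and even if only the output is restricted while the equivalence queries may be arbitrary circuits.*

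**Proof.** Choose $\kappa$ as in Theorem 1 with $\kappa(3-d-\epsilon)<1$. Given a 3CNF formula, construct $f$ and run the learner on it for the allowed time. Answer membership queries by evaluating $f$, and equivalence queries by examining all $2^k$ points. Accept if the learner outputs a DNF formula with at most $k^d$ terms that is equivalent to $f$.

If the formula is satisfiable, then $f$ is a legal target and we accept. If it is not, no acceptable output exists. The time is $2^{O(k+k^{3-d-\epsilon})}=2^{m^{1-\Omega(1)}}$, contrary to SH. □

**Corollary 3.** *Assume SH, and let $1\le d<2$ and $\mu>1/(3-d)$ be constants. For $k=\lfloor(\log n)^\mu\rfloor$, no deterministic polynomial-time algorithm learns $k$-term DNF from membership and equivalence queries using $k^d$-term hypotheses. In particular, this holds for $k=\lfloor\log n\rfloor$ and every $1\le d<2$.*

**Proof.** Apply Theorem 1 with $1/(3-d)<\kappa<\min(\mu,1)$. For large $k$ there is an $n\ge k$ with $\lfloor(\log n)^\mu\rfloor=k$ and $n=2^{O(k^{1/\mu})}$. Regard $f$ as a function of $n$ variables, and run the learner for the allowed time.

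Whenever it proposes or outputs a hypothesis, set the last $n-k$ variables to 0 and compare the result with $f$ on all $2^k$ points. If they agree, accept. Otherwise return a point of disagreement. Reject if the learner uses an illegal hypothesis or stops without our having accepted.

Acceptance exhibits a DNF formula for $f$ with at most $k^d$ terms, so it occurs only in the satisfiable case. In that case all our answers are legitimate, and the learner must eventually name a correct hypothesis. The time is $2^{O(k+k^{1/\mu})}=2^{m^{1-\Omega(1)}}$. □

Both simulations verify a formula before accepting. The two results therefore hold for bounded-error randomized learners under randomized SH.

The exponent $3-d$ is attained at both ends of its range. At $d=1$ it is attained by Theorem 4 of [BGHM93]. At $d=2$ and $n\le k$, the learner can query the whole truth table and list the implicants among the $3^n$ terms. Some implicant always covers a $1/k$ fraction of the positive points that remain. Greedy covering thus uses at most $kn\ln2+1\le k^2$ terms for $k\ge2$, and takes time $2^{O(k)}$.

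## 7 Concluding Remarks

Under SH, a learner as fast as the first algorithm of [BGHM93] cannot keep its DNF hypotheses to $k^{2-\epsilon}$ terms for any fixed $\epsilon>0$. Allowing the second algorithm $k^{1+\delta}$ terms, for $0<\delta<1$, can lower the exponent 2 in its running time by at most $\delta$.

We have not shown that the bound is tight for $1<d<2$, where the best upper bound we know is still $2^{O(k^2)}\mathrm{poly}(n)$. Our reduction loses a factor of about $k^{d-1}$ because each column needs more value variables than a list has members. It is open whether an algorithm can gain this factor, or whether time $2^{k^{2-o(1)}}$ is needed for every $d<2$.

Lemma 6 uses the fact that a long term is easily falsified. It would be interesting to have an analogue for richer hypotheses, such as unions of halfspaces.
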